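# Rough Drift: Parameter-Free Minimax Regret of Linear Bandits for Every Variation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits in which an oblivious adversary changes both the decision set and the reward parameter. We measure drift by the $p$-variation of the parameter path. The case $p=1$ is the usual variation budget $B_T$, and larger $p$ admits rough paths such as random walks. We determine the minimax dynamic regret, up to logarithmic factors, for every $p\ge1$, budget, dimension $d$, number of actions and horizon $T$. One algorithm attains all these rates with high probability, knowing neither $p$ nor the budget. It runs in polynomial time on finite decision sets. For $p=1$, it improves both terms of the Bandit-over-Bandit bound of Cheung, Simchi-Levi and Zhu under their own assumptions, from $\widetilde O(d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4})$ to $\widetilde O(d^{1/3}B_T^{1/3}T^{2/3}+\sqrt{dT})$. It remains optimal without their orthogonality assumption. The rate changes form at $p=2$, from which point the cost of drift no longer grows with the dimension when the number of actions is fixed.

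## 1. Introduction

A decision-maker (DM) repeatedly chooses one of at most $K$ actions in $\mathbb R^d$. She observes a noisy reward whose mean is linear in the chosen action. Three things make her task hard.

- *Changing options:* the available actions differ from round to round.
- *Unknown amount of drift:* the reward parameter $\theta_t$ moves, and she does not know how far.
- *Unknown roughness:* it may follow a trend, jump, or fluctuate.

**Example (Fluctuating demand).** Suppose that price sensitivity receives an independent shock of size $T^{-1/2}$ in each round. Its total variation $B_T=\sum_t\|\theta_{t+1}-\theta_t\|$ is about $\sqrt T$, so the rate $B_T^{1/3}T^{2/3}$ gives $T^{5/6}$. Most of these shocks cancel, and we show that regret $\widetilde O(T^{3/4})$ is attainable.

The main theorem of Cheung, Simchi-Levi and Zhu (2019), henceforth CSZ, gives dynamic regret
$$\widetilde O\big(d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4}\big)\tag{1}$$
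without knowledge of $B_T$. Their Assumption 1 requires every action to lie on one of $d$ fixed orthogonal lines. We drop that assumption and replace $B_T$ by the $p$-variation
$$W_p=\max_{t_0<t_1<\dots<t_N}\ \sum_{i=1}^N\|\theta_{t_i}-\theta_{t_{i-1}}\|^p .$$
Put $k=\min\{d,K\}$ and $\kappa=\min\{d,\log_2K\}$. Our contributions are as follows.

- **A parameter-free upper bound.** Simultaneously for all $p\ge1$, one algorithm has regret
$$\widetilde O\Big(\sqrt{d\kappa T}+\big(k\kappa\,(d/k)^{(1-p/2)_+}\,W_p\big)^{\frac1{p+2}}\,T^{\frac{p+1}{p+2}}\Big).\tag{2}$$
Theorem 4 sharpens (2) when $d$ is very large.
- **A matching lower bound.** Theorem 4 is optimal up to logarithmic factors for all values of $(d,K,T,p,W_p)$, even among policies that know $p$ and $W_p$.
- **An estimator that does not amplify drift.** Treating a parameter perturbation of size $\varepsilon$ as general misspecification costs $\sqrt d\,\varepsilon$ per round. Our estimator pays $\widetilde O(\varepsilon)$ and keeps the optimal stationary term $\sqrt{d\kappa T}$. This is what lets us pass $p=2$.

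Section 2 reviews earlier work, and Section 3 gives the model. Section 4 states the lower bound. Sections 5, 6 and 7 develop the estimator, an algorithm for one interval, and the parameter-free algorithm. Section 8 treats special cases, and Section 9 concludes. Complete proofs are in the appendix.

## 2. Related Works

### 2.1. Stationary Linear Bandits

The stationary regret is $\widetilde O(d\sqrt T)$ for general decision sets (Abbasi-Yadkori et al. 2011). For oblivious sets of $K$ actions it is $\widetilde O(\sqrt{dT\log K})$ (Auer 2002, Chu et al. 2011, Li et al. 2019). Dimension-free rates of order $T^{3/4}$ go back to Abe and Long (1999). Lattimore et al. (2020) and Foster et al. (2020) study the $\sqrt d$ amplification of general misspecification.

### 2.2. Bandits in Drifting Environments

Besbes et al. (2014) introduced variation budgets for bandits. The table compares results for linear bandits at $p=1$.

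| Work | Decision sets | Needs $B_T$ | Regret, up to logarithms |
|---|---|---|---|
| CSZ | orthogonal lines | no | $d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4}$ |
| Wei and Luo (2021) | fixed | no | $dB_T^{1/3}T^{2/3}+d\sqrt T$ |
| Hong et al. (2023) | fixed, $K$ actions | no | $(dB_T\log K)^{1/3}T^{2/3}+\sqrt{dT\log K}$ |
| Hu et al. (2026) | changing | yes | $d^{5/6}B_T^{1/3}T^{2/3}+d\sqrt T$ |
| Hu et al. (2026) | changing, $K$ actions | yes | $d^{1/2}(\log K)^{5/6}B_T^{1/3}T^{2/3}+\sqrt{dT}\log K$ |
| This paper | orthogonal lines | no | $d^{1/3}B_T^{1/3}T^{2/3}+\sqrt{dT}$ |
| This paper | changing | no | $d^{2/3}B_T^{1/3}T^{2/3}+d\sqrt T$ |
| This paper | changing, $K$ actions | no | $(dk)^{1/6}\kappa^{1/3}B_T^{1/3}T^{2/3}+\sqrt{d\kappa T}$ |

Hu et al. (2026) is the closest work for changing sets. They can dispense with $B_T$ by paying the Bandit-over-Bandit overhead. For multi-armed bandits, Suk (2024) obtains adaptive minimax rates under Hölder drift. We know of no earlier minimax result for linear bandits under $p$-variation with $p>1$.

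### 2.3. Further Contrasts to Existing Works

Several of our ingredients are borrowed.

- Elimination with independent levels is due to Auer (2002) and Chu et al. (2011). Valko et al. (2013) give a kernel version.
- Dyadic representations of a path appear in Dwork et al. (2010). Zhang et al. (2023) use multiscale temporal features for dynamic regret.
- Estimators based on the covariance of the sampling distribution appear in Dani et al. (2007), and with regularization in Camilleri et al. (2021).
- The telescoping step of Lemma 1 imitates the fundamental lemma of interpolation theory (Bergh and Löfström 1976).
- Randomly scheduled tests at many scales come from Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021).
- Zhang (2026) tests a main learner against dyadic subroutines on randomly separated rounds, for adversarial multi-armed bandits. Section 7 shares that architecture, with a different test and analysis.

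The main new tool is the splitting of actions in Lemma 1, together with the estimator built on it.

## 3. Problem Formulation for Drifting Linear Bandits

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_M^2=x^\top Mx$, and $z_+=\max\{z,0\}$. The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides powers of $\log(dT)$ only. A *dyadic interval* has the form $\{a2^i+1,\dots,(a+1)2^i\}$ for integers $a,i\ge0$.

### 3.2. Learning Protocol

Let $d\ge2$ and $2\le K\le\infty$. Before play, an adversary fixes vectors $\theta_t$ and nonempty compact sets $D_t$ with $|D_t|\le K$, all in the unit ball of $\mathbb R^d$. In round $t$ the DM sees $D_t$, picks $X_t\in D_t$, and observes $Y_t=\langle X_t,\theta_t\rangle+\eta_t$. The noises are i.i.d., centered and 1-sub-Gaussian. She knows $d$, $K$ and $T$. Her dynamic regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in D_t}\langle x,\theta_t\rangle-\langle X_t,\theta_t\rangle\Big).$$
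This is the model of CSZ, with their known norm and noise bounds scaled to one. We write $W_p(\theta;\mathcal I)$ for the $p$-variation on an interval $\mathcal I$, and $W_p$ for that on $[T]$. In particular, $W_1\le B_T$ for any valid variation budget $B_T$.

### 3.3. The Critical Accuracy

For $0<\Delta\le1$ let $m(\Delta)=\min\{d/k,\Delta^{-2}\}\ge1$. Define $\Delta^\star(p,W)$ as the largest $\Delta\in(0,1]$ with
$$T\Delta^2\le k\kappa\max\big\{m(\Delta),\ m(\Delta)^{(1-p/2)_+}\,W\Delta^{-p}\big\}.\tag{3}$$
We will show that $T\Delta^\star$ is the minimax regret up to logarithmic factors. To make it explicit, put
$$\Delta_h=\min\{1,\ (d\kappa/h)^{1/2},\ (k\kappa/h)^{1/4}\}.$$
Then $\Delta^\star=\max\{\Delta_T,\min\{1,\Delta'\}\}$, where
$$\Delta'=\begin{cases}\min\Big\{\big(k\kappa(d/k)^{1-p/2}W/T\big)^{\frac1{p+2}},\ (k\kappa W/T)^{1/4}\Big\},&1\le p\le2,\\[4pt](k\kappa W/T)^{\frac1{p+2}},&p\ge2.\end{cases}\tag{4}$$
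We also record that
$$h\Delta_h^2\ge1\text{ is nondecreasing in }h,\qquad h\Delta_h^2=k\kappa\,m(\Delta_h)\ \text{ if }\Delta_h<1.\tag{5}$$

## 4. Lower Bound

**Theorem 1.** *Let $d,K\ge2$, $T\ge1$, $p\ge1$ and $W\ge0$. For every policy there is an instance with standard Gaussian noise and $W_p\le W$ on which*
$$\mathbb E[\mathrm{Regret}_T]\ge\frac{T\Delta^\star(p,W)}{36\sqrt{\log_2k}}.$$

*Proof Sketch.* We place $m$ hard problems in orthogonal subspaces and redraw them periodically. A redraw costs about $(\Delta\sqrt m)^p$ in variation and yields $m$ fresh problems. A large $m$ is therefore economical when $p<2$, and $m=1$ is best when $p>2$. See Appendix A. ∎

## 5. Split Ridge Estimator

### 5.1. Conventions and Tame Intervals

We may take $T$ to be a power of two, by appending rounds with $D_t=\{0\}$ and an unchanged parameter. Fix $\delta\in(0,1)$ and set
$$\Lambda=\lceil c_0\ln(2dT/\delta)\rceil,\qquad\beta^2=2\kappa\Lambda,\qquad\bar j=\lceil\log_2(2k)\rceil.$$
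The absolute constant $c_0$ is large enough that $\Lambda\ge\log_2(16dT)$ and $26T^3\Lambda^2e^{-\Lambda}\le\delta$.

If $K>2^d$, we replace $D_t$ by a maximal $1/T$-separated subset. This subset has at most $(1+2T)^d$ points, and the replacement adds at most 1 to the regret. So in all cases $|D_t|\le e^{\kappa\Lambda}$, and $D_t$ spans at most $k$ dimensions.

**Definition.** A dyadic interval $\mathcal I$ of length $h$ is *tame* if some path $\tilde\theta$ in the unit ball satisfies
$$\max_{t\in\mathcal I}\|\theta_t-\tilde\theta_t\|\le\Delta_h,\qquad W_2(\tilde\theta;\mathcal I)\le m(\Delta_h)\Delta_h^2.\tag{6}$$
Otherwise it is *wild*. If $\Delta_h=1$, the choice $\tilde\theta=0$ shows that $\mathcal I$ is tame.

### 5.2. Splitting an Action

We replace a design covariance $\Sigma$ by $\Sigma(I+2^j\Sigma)^{-1}$, whose eigenvalues are at most $2^{-j}$. Strong clipping protects against perturbations of the parameter, but it wastes samples. The next lemma splits each action into pieces, and each piece is well served by one clipping level.

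**Lemma 1.** *Let $A$ be a finite nonempty subset of the unit ball spanning at most $k$ dimensions. Let $Q_0,\dots,Q_{\bar j}$ be positive semidefinite, with $Q_j\preceq2Q_{j-1}$. One can compute in polynomial time a distribution $\pi$ on $A$ with the following property. Put $\Sigma=\mathbb E_\pi[xx^\top]$ and $M_j=\Sigma(I+2^j\Sigma)^{-1}$. If*
$$\operatorname{tr}(M_jQ_j)\le1/\Lambda\quad\text{for }j=0,\dots,\bar j,\tag{7}$$
*then every $x\in A$ has a decomposition $x=\sum_{j=1}^{\bar j}x^j$, computable in polynomial time, with*
$$\|x^j\|_{Q_j}\le7,\qquad|\langle x^j,u\rangle|\le10\sqrt{2^j\Lambda}\,\|u\|_{M_j}\quad\text{for all }u\in\mathbb R^d.\tag{8}$$

The first inequality in (8) will control noise, and the second will control bias. The proof is in Appendix B.

### 5.3. The Estimator and Its Error

Fix a dyadic interval $\mathcal I$ of length $h$ with $\Delta=\Delta_h<1$, and an accuracy $\epsilon\in[\Delta,2)$. Let $\chi=1$ if $m(\Delta)=d/k$, and $\chi=0$ otherwise. Put
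$$\nu_0=\frac{\chi}{2\beta^2},\qquad\nu=\frac{\epsilon^2}{4\beta^2\Lambda^3}.$$
A lifted vector $w$ has a static block $w_0\in\mathbb R^d$ and one block $w_{\mathcal J}\in\mathbb R^d$ for each dyadic $\mathcal J\subseteq\mathcal I$. Define $\Phi_t$ by
$$\Phi_t^\top w=\sqrt{\nu_0}\,w_0+\sqrt\nu\sum_{\mathcal J\ni t}w_{\mathcal J}.$$
Then $\|\Phi_t\|^2\le\nu_0+\Lambda\nu\le\beta^{-2}\le1$.

An *estimation unit* of accuracy $\epsilon$ stores lifted matrices $G^j$ and vectors $g^j$ for $0\le j\le\bar j$. Initially $G^j=I$ and $g^j=0$. When called in round $t$ with a set $A_t\subseteq D_t$, it does the following.

1. Compute $\hat\theta_t^j=\Phi_t^\top(G^j)^{-1}g^j$ and $Q_j=(\beta/\epsilon)^2\,\Phi_t^\top(G^j)^{-1}\Phi_t$. Obtain $\pi_t$, $\Sigma_t$ and $M_{t,j}$ from Lemma 1.
2. If (7) fails, set $q_t=1$. Otherwise call the round *settled*, set $q_t=\Delta^2/\epsilon^2$, and report
$$\hat\mu_t(x)=\sum_{j=1}^{\bar j}\langle x^j,\hat\theta_t^j\rangle\qquad(x\in A_t).$$
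3. Draw $Z_t\sim\mathrm{Bernoulli}(q_t)$. If $Z_t=1$, request the reward $Y_t$ of an action $X_t\sim\pi_t$.
4. For each $j$, update
$$G^j\leftarrow G^j+q_t\Phi_tM_{t,j}\Phi_t^\top,\qquad g^j\leftarrow g^j+Z_t\,\Phi_t(I+2^j\Sigma_t)^{-1}X_tY_t.$$

Since $M_{t,j}\succeq M_{t,j-1}/2$, we always have $G^j\succeq G^{j-1}/2$. Hence $Q_j\preceq2Q_{j-1}$, as Lemma 1 requires.

**Theorem 2.** *Suppose that $\mathcal I$ is tame, and that the calling rounds and the sets $A_t$ are fixed in advance. Then the $q_t$ are deterministic, and there are deterministic $b_t\ge0$ such that*
$$\sum_tq_t\le10\Lambda^4h\Delta^2/\epsilon^2,\qquad\sum_tb_t\le100\Lambda^4h\Delta,$$
*and, with probability at least $1-2h\Lambda e^{-\Lambda}$, every settled round satisfies*
$$|\hat\mu_t(x)-\langle x,\theta_t\rangle|\le40\Lambda\epsilon+b_t\qquad\text{for all }x\in A_t.$$

*Proof Sketch.* A path of small quadratic variation is a short lifted vector. The remaining perturbation enters the $j$th regression with weight at most $2^{-j}$, which cancels the factor $2^j$ in (8). A determinant argument bounds the number of unsettled rounds. See Appendix C. ∎

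## 6. Split Elimination (SE) Algorithm: A Strategy for Tame Intervals

### 6.1. Design Intuition and Design Details

The algorithm passes the decision set through units of increasing precision until one of them requests a reward. We will run several copies at once, so a copy only *proposes* an action. If the proposal is *accepted*, it is played and every unit called in that round performs its update. Otherwise the copy's state does not change.

**Algorithm 1: SE on a dyadic interval of length $h$.**

If $\Delta=\Delta_h$ equals 1, propose arbitrary actions. Otherwise let $\bar\ell=\lceil\log_2(1/\Delta)\rceil$, and create units of accuracies $\epsilon_\ell=2^{\bar\ell-\ell}\Delta$ for $\ell=0,\dots,\bar\ell$. In round $t$, set $A_{t,0}=D_t$. For $\ell=0,1,\dots$:

1. Call unit $\ell$ with $A_{t,\ell}$.
2. If it requests an action, propose that action and stop.
3. Otherwise the round is settled for this unit. Use its estimates to set
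$$A_{t,\ell+1}=\Big\{x\in A_{t,\ell}:\ \hat\mu_t(x)\ge\max_{y\in A_{t,\ell}}\hat\mu_t(y)-160\Lambda\epsilon_\ell\Big\}.$$

The last unit always has $q_t=1$, so a proposal is always made.

### 6.2. Dynamic Regret Analysis

**Theorem 3.** *There is an absolute constant $c_1\ge1$ with the following property. Start SE at any round of a tame interval of length $h$, and accept each proposal independently with probability $1/\Lambda$. With probability at least $1-4h\Lambda^2e^{-\Lambda}$, the total regret of all proposals, accepted or not, is at most*
$$U_h:=c_1\Lambda^6h\Delta_h.$$

*Proof Sketch.* The inputs of a unit depend only on the units before it, so Theorem 2 applies conditionally. The best action may be eliminated, but the resulting loss is at most four times the bias $b_t$. See Appendix D. ∎

## 7. Incumbent–Challenger (IC) Algorithm: Adapting to Unknown Variation

### 7.1. Design Intuition and Design Details

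One copy of SE, the *incumbent*, works on a long interval. Other copies, the *challengers*, work on randomly selected subintervals and try to earn more than it does.

On a tame interval the incumbent has small regret, so few challengers can win. If the incumbent does badly on many tame subintervals, many challengers win, and we split the interval.

**Algorithm 2: IC.** Call $\mathrm{Run}([T])$. For a dyadic interval $\mathcal I$ of length $n$, $\mathrm{Run}(\mathcal I)$ acts on the unplayed rounds of $\mathcal I$ as follows.

1. Start a fresh incumbent on $\mathcal I$. Select each dyadic $\mathcal J\subseteq\mathcal I$ that has an unplayed round independently with probability $U_{|\mathcal J|}/U_n$. Give each selected $\mathcal J$ a fresh challenger and a score $S_{\mathcal J}=0$. A challenger is *active* during its interval until it is dismissed.
2. In each round, draw a label uniformly from the $\Lambda$ symbols $*,0,1,\dots,\Lambda-2$.
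   - If the label is $*$, accept the incumbent's proposal. Subtract $\Lambda Y_t$ from the score of every active challenger.
   - If the label is $i$ and a challenger of length $2^i$ is active, accept its proposal. Add $\Lambda Y_t$ to its score.
   - Otherwise play the incumbent's proposal without accepting it, and ignore the reward.
3. Dismiss $\mathcal J$ as soon as $S_{\mathcal J}<-2U_{|\mathcal J|}$. An undismissed challenger *wins* if $S_{\mathcal J}\ge2U_{|\mathcal J|}$ at the end of $\mathcal J$.
4. As soon as $2\Lambda$ challengers of one length have won, *abort* the run and discard its copies. Then call Run on each half of $\mathcal I$ that has unplayed rounds, the left half first.

A run on a single round cannot abort. There are at most $2T$ runs, each with at most $2T$ copies, and the lifted dimension is at most $2dT$. For finite decision sets, the number of arithmetic operations is therefore polynomial in $d$, $T$, $\max_t|D_t|$ and $\log(1/\delta)$.

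### 7.2. Dynamic Regret Analysis

**Proposition 1.** *With probability at least $1-\delta$, the IC algorithm satisfies*
$$\mathrm{Regret}_T\le C\Lambda^9\Big(T\Delta_T+\sum_{\mathcal J\text{ wild}}|\mathcal J|\,\Delta_{|\mathcal J|}\Big).$$

**Theorem 4 (Main theorem).** *On every instance, with probability at least $1-\delta$, the IC algorithm satisfies*
$$\mathrm{Regret}_T\le C\Lambda^{10}\,\inf_{p\ge1}\,T\Delta^\star(p,W_p).$$
*In particular, with $\delta=1/T$ its expected regret obeys (2) for every $p\ge1$.*

*Proof Sketch.* Only runs on wild intervals abort. The regret of a run is charged to its own interval and to its wild subintervals, which gives Proposition 1. Each wild interval uses a definite amount of $p$-variation, which gives Theorem 4. See Appendices E and F. ∎

### 7.3. Further Remarks Regarding the IC Algorithm

**Remark 1 (Optimality).** Theorems 1 and 4 match up to a power of $\log(dT)$, with no restriction on the relative sizes of the parameters. We have not optimized that power, and we make no claim about practical performance.

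**Remark 2 (Obliviousness).** As in CSZ, the decision sets are fixed before play. The first bound of Hu et al. (2026) also allows adaptive sets, and ours does not. Theorem 4 cannot hold as stated for adaptive sets: Jin (2026) proves a stationary lower bound $\Omega(K^{1/4}\sqrt{dT})$ for them when $K\le d$ and $T\ge d^2$.

## 8. Consequences for Other Drift Models

**Orthogonal actions.** Under Assumption 1 of CSZ, an optimal action is always one of the two extreme points of $D_t$ on some line. We may therefore take $K=2d$, and (2) with $p=1$ gives
$$\widetilde O\big(d^{1/3}B_T^{1/3}T^{2/3}+\sqrt{dT}\big).$$
This improves both terms of (1). Capped at $T$, it is optimal up to logarithms, since for $K=d$ the instances of Theorem 1 use only coordinate vectors. The $d^{2/3}$ lower bound of CSZ uses the whole unit ball, which their assumption excludes.

**Martingale drift.** Let $(\theta_t)$ be any martingale in the unit ball, drawn before play. Put $L=1+\log_2T$. Every interval of increments is a disjoint union of at most $2L$ dyadic intervals. By Cauchy–Schwarz, $W_2$ is at most $2L$ times the sum of all squared dyadic increments. Martingale increments are orthogonal, so each of the $L$ lengths contributes at most 1 in expectation. Thus $\mathbb E W_2\le2L^2$. By (4) and Jensen's inequality, the expected regret is
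$$\widetilde O\big((k\kappa)^{1/4}T^{3/4}\big).$$

**Bounded perturbations.** Suppose $\|\theta_t-\theta\|\le\varepsilon$ for all $t$, where $\|\theta\|\le1$ and $\varepsilon$ is unknown. Every interval with $\Delta_h\ge\varepsilon$ is tame. Proposition 1 gives regret $\widetilde O(\sqrt{d\kappa T}+\varepsilon T)$.

**Switching environments.** With $S$ changes, at most $\min\{S,T/h\}$ intervals of length $h$ are wild. Proposition 1 gives regret $\widetilde O(\sqrt{d\kappa(S+1)T})$, without knowledge of $S$.

## 9. Conclusion

Equation (3) determines the minimax dynamic regret of oblivious drifting linear bandits, up to logarithmic factors, for every variation exponent and number of actions. Not knowing the size or the roughness of the drift costs at most logarithmic factors. The exact power of the logarithm remains open.

## References

- Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NIPS*.
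- Abe, N., P. Long. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Audibert, J.-Y., S. Bubeck, G. Lugosi. 2014. Regret in online combinatorial optimization. *Math. Oper. Res.*
- Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer, P., P. Gajane, R. Ortner. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Bergh, J., J. Löfström. 1976. *Interpolation Spaces*. Springer.
- Besbes, O., Y. Gur, A. Zeevi. 2014. Stochastic multi-armed-bandit problem with non-stationary rewards. *NIPS*.
- Camilleri, R., J. Katz-Samuels, K. Jamieson. 2021. High-dimensional experimental design and kernel bandits. *ICML*.
- Chen, Y., C.-W. Lee, H. Luo, C.-Y. Wei. 2019. A new algorithm for non-stationary contextual bandits. *COLT*.
- Cheung, W. C., D. Simchi-Levi, R. Zhu. 2019. Hedging the drift: Learning to optimize under non-stationarity. arXiv:1903.01461, revised version.
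- Chu, W., L. Li, L. Reyzin, R. Schapire. 2011. Contextual bandits with linear payoff functions. *AISTATS*.
- Dani, V., T. Hayes, S. Kakade. 2007. The price of bandit information for online optimization. *NIPS*.
- Dwork, C., M. Naor, T. Pitassi, G. Rothblum. 2010. Differential privacy under continual observation. *STOC*.
- Foster, D., C. Gentile, M. Mohri, J. Zimmert. 2020. Adapting to misspecification in contextual bandits. *NeurIPS*.
- Hong, K., Y. Li, A. Tewari. 2023. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. *AISTATS*.
- Hu, Z., Y. Yao, J. Zhang, Z. Zhou. 2026. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lattimore, T., C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.
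- Lattimore, T., C. Szepesvári, G. Weisz. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, Y., Y. Wang, Y. Zhou. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Suk, J. 2024. Adaptive smooth non-stationary bandits. arXiv:2407.08654.
- Valko, M., N. Korda, R. Munos, I. Flaounas, N. Cristianini. 2013. Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wei, C.-Y., H. Luo. 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- Zhang, M. 2026. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Zhang, Z., A. Cutkosky, I. Paschalidis. 2023. Unconstrained dynamic regret via sparse coding. *NeurIPS*.

# Appendix: Proofs

We use two standard results.

**Optimal design** (Kiefer–Wolfowitz; see Lattimore and Szepesvári 2020, Chapter 21). If a finite set $A$ spans at most $k$ dimensions, one can compute in polynomial time a distribution on $A$ whose second moment matrix $S$ satisfies $\langle x,a\rangle^2\le2k\|a\|_S^2$ for all $x\in A$ and $a\in\mathbb R^d$.

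**Chernoff bounds.** If $N$ is a sum of independent Bernoulli variables and $\mathbb EN=\mu$, then
$$\Pr(N\ge2\mu+\Lambda)\le e^{-\Lambda},\qquad\Pr(N\le\mu/2)\le e^{-\mu/8}.\tag{9}$$

## A. Proof of Theorem 1

The construction combines the epochs of Besbes et al. (2014), the orthogonal copies of Chu et al. (2011), and the product actions of Audibert et al. (2014). Write $\Delta=\Delta^\star(p,W)$, $m=m(\Delta)$ and $\alpha=\Delta/(9\sqrt{\log_2k})$.

**One hard problem.** Let
$$s=\min\{\lfloor k/2\rfloor,\lfloor\log_2K/\log_2k\rfloor\}\ge1,\qquad r=\lfloor k/s\rfloor\ge2.$$
Then $r^s\le K$ and $k/2\le sr\le k$. Since $\kappa\le k$, we also have $s\ge\kappa/(3\log_2k)$. Hence
$$s^2r\ge k\kappa/(6\log_2k).\tag{10}$$

Take $s$ groups of $r$ coordinates. An action puts $1/\sqrt s$ on one coordinate in each group. The parameter puts $\alpha/\sqrt s$ on one hidden coordinate in each group, chosen independently and uniformly. An action loses $\alpha/s$ for each group in which it misses the hidden coordinate.

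**The instance.** Set $m_0=1$ if $p>2$ and $W\Delta^{-p}\ge m$. Otherwise set $m_0=\lfloor m\rfloor$. Let $N=1+\lfloor W/(\Delta\sqrt{m_0})^p\rfloor$. In every case,
$$Nm_0\ge\max\{m_0,\ m_0^{1-p/2}W\Delta^{-p}\}\ge\tfrac12\max\{m,\ m^{(1-p/2)_+}W\Delta^{-p}\}\ge\frac{T\Delta^2}{2k\kappa}.$$
So $[T]$ can be divided into $Nm_0$ consecutive segments, possibly empty, each of length at most $3k\kappa/\Delta^2$. Group them into $N$ epochs of $m_0$ segments.

Since $m_0k\le d$, we can place $m_0$ copies of the hard problem on disjoint coordinates. In each epoch, the parameter is the sum of $m_0$ freshly drawn parameters, one for each copy. The $i$th segment of the epoch offers the actions of copy $i$.

Each parameter has norm $\alpha\sqrt{m_0}\le1$, and any two are within $\Delta\sqrt{m_0}$ of each other. Hence $W_p\le(N-1)(\Delta\sqrt{m_0})^p\le W$.

**The regret.** Fix a segment and one of its groups. Condition on all other hidden coordinates. Let $P_i$ be the law of the history when the hidden coordinate of this group is $i$. Let $P_0$ be the law when the group's parameter is zero during this epoch.

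These models differ only in the rewards of the fixed segment. If $N_i$ counts its rounds that use coordinate $i$, then $\mathrm{KL}(P_0\|P_i)=\alpha^2\mathbb E_0[N_i]/(2s^2)$. By (10),
$$\frac1r\sum_{i=1}^r\mathrm{KL}(P_0\|P_i)\le\frac{3\alpha^2k\kappa}{2s^2r\Delta^2}\le\frac19.$$
By Pinsker's and Jensen's inequalities, the DM picks the hidden coordinate in any given round with probability at most $1/r+\sqrt{1/18}\le3/4$. Summing over groups and rounds gives average regret at least $\alpha T/4$. Some realization of the hidden coordinates attains this bound. ∎

## B. Proof of Lemma 1

For $S\succeq0$ put $\mathcal M_j(S)=S(I+2^jS)^{-1}$. Diagonalizing $S$ gives
$$2^j\|u\|^2_{\mathcal M_j(S)}=\min_{a+b=u}\big\{2^j\|a\|_S^2+\|b\|^2\big\}.\tag{11}$$

**The design.** For $j<\bar j$, write $\rho=2^j$ and $V_0=(I+Q_j)^{-1}$. For $i=1,\dots,\rho$, choose
$$x_i\in\arg\max_{x\in A}\|x\|_{V_{i-1}^{-1}},\qquad V_i=V_{i-1}+x_ix_i^\top.$$
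Let $\pi^j$ be uniform on the list $x_1,\dots,x_\rho$. Let $\pi^{\bar j}$ be the optimal design quoted above. Write $S_j$ for the second moment matrix of $\pi^j$, and let $\pi$ be the average of $\pi^0,\dots,\pi^{\bar j}$.

Since $\bar j+1\le\Lambda$, we have $S_j\preceq\Lambda\Sigma$. By (11),
$$\mathcal M_j(S_j)\preceq\Lambda M_j.\tag{12}$$

Now assume (7), so that $\operatorname{tr}(\mathcal M_j(S_j)Q_j)\le1$. For $j<\bar j$,
$$\frac{\det V_\rho}{\det V_0}=\det\big(I+\rho S_j(I+Q_j)\big)=\det(I+\rho S_j)\,\det\big(I+\rho\mathcal M_j(S_j)Q_j\big)\le e^{2\rho}.$$
Here we used $\operatorname{tr}S_j\le1$ and the bound $\det(I+B)\le e^{\operatorname{tr}B}$ for matrices $B$ with nonnegative eigenvalues. The same ratio equals $\prod_i(1+\|x_i\|^2_{V_{i-1}^{-1}})$, and its factors are nonincreasing. Therefore
$$\|x\|^2_{V_\rho^{-1}}\le\|x\|^2_{V_{\rho-1}^{-1}}\le e^2-1<7\qquad(x\in A).\tag{13}$$

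**A two-part decomposition at each scale.** Fix $x\in A$. For every $j$ we construct $x=y_j+z_j$ with
$$\|y_j\|^2_{Q_j}\le7,\qquad\|z_j\|\le1+\sqrt7,\qquad\langle z_j,a\rangle^2\le7\cdot2^j\|a\|^2_{S_j}\ \text{ for all }a.\tag{14}$$

- For $j=0$, take $y_0=x$ and $z_0=0$. Then (14) follows from (13) with $\rho=1$.
- For $j=\bar j$, take $y_j=0$ and $z_j=x$. Then (14) follows from the optimal design, since $2k\le2^{\bar j}$.
- For $0<j<\bar j$, put $v=V_\rho^{-1}x$, $y_j=V_0v$ and $z_j=\rho S_jv$. Then
$$\|y_j\|^2+\|y_j\|^2_{Q_j}+\rho\|v\|^2_{S_j}=x^\top V_\rho^{-1}x\le7.$$
The triangle and Cauchy–Schwarz inequalities give (14).

For any $u=a+b$, (14) gives $\langle z_j,u\rangle^2\le25(2^j\|a\|^2_{S_j}+\|b\|^2)$, because $7+(1+\sqrt7)^2\le25$. By (11) and (12),
$$|\langle z_j,u\rangle|\le5\sqrt{2^j\Lambda}\,\|u\|_{M_j}.\tag{15}$$

**Telescoping.** Set $x^j=z_j-z_{j-1}=y_{j-1}-y_j$ for $1\le j\le\bar j$. These pieces sum to $x$. Since $Q_j\preceq2Q_{j-1}$, we get $\|x^j\|_{Q_j}\le\sqrt{14}+\sqrt7\le7$. Since $2^{j-1}M_{j-1}\preceq2^jM_j$, applying (15) at $j$ and at $j-1$ gives the second part of (8). ∎

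## C. Proof of Theorem 2

Sums run over calling rounds, and $G_t^j$ denotes $G^j$ before round $t$. The update of $G^j$ uses no sampled quantity. By induction, all $G_t^j$, $\pi_t$, $q_t$ and pieces $x^j$ are deterministic. In particular, the triples $(Z_t,X_t,Y_t)$ are independent across rounds. Write $m=m(\Delta)$ and $\bar q=\sum_tq_t$.

**Step 1: Sampling.** Let $F$ be the number of unsettled rounds. In each of them $q_t=1$, and for some $j$,
$$\operatorname{tr}\big(M_{t,j}\Phi_t^\top(G_t^j)^{-1}\Phi_t\big)>\epsilon^2/(\beta^2\Lambda).$$
The right side is at most 1. Since $\det(I+B)\ge1+\operatorname{tr}B$ when $B$ has nonnegative eigenvalues, $\ln\det G^j$ increases by at least $\epsilon^2/(2\beta^2\Lambda)$. No update decreases a determinant.

By Fischer's inequality, the final $\ln\det G^j$ is at most the sum of the log-determinants of its static and dyadic diagonal blocks. The static block contributes at most $\chi d\ln(1+h)\le\chi d\Lambda$. The dyadic block contributes at most the trace of its updates, which is at most $\nu\Lambda\bar q$. Summing over $j$,
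$$\frac{F\epsilon^2}{2\beta^2\Lambda}\le\Lambda^2(\chi d+\nu\bar q),\qquad\text{so}\qquad F\le\frac{4\chi d\kappa\Lambda^4}{\epsilon^2}+\frac{\bar q}2.$$
We have $\bar q\le F+h\Delta^2/\epsilon^2$, and (5) gives $\chi d\kappa\le h\Delta^2$. Thus $\bar q\le10\Lambda^4h\Delta^2/\epsilon^2$.

**Step 2: Representing the path.** Take $\tilde\theta$ from (6), and let $t_1=\min\mathcal I$. For a dyadic $\mathcal J\subsetneq\mathcal I$ with parent $\mathcal J^+$, put
$$c_{\mathcal J}=\tilde\theta_{\min\mathcal J}-\tilde\theta_{\min\mathcal J^+}.$$
Put $c_{\mathcal I}=(1-\chi)\tilde\theta_{t_1}$. Telescoping gives $\tilde\theta_t=\chi\tilde\theta_{t_1}+\sum_{\mathcal J\ni t}c_{\mathcal J}$.

At each length below $h$, the nonzero $c_{\mathcal J}$ are increments over disjoint intervals. Their squared norms therefore sum to at most $m\Delta^2$. Also $\|c_{\mathcal I}\|^2\le m\Delta^2$, because $\chi=0$ implies $m\Delta^2=1$.

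Let $w$ have dyadic blocks $c_{\mathcal J}/\sqrt\nu$ and static block zero. Let $w^\circ$ have static block $\chi\sqrt2\beta\tilde\theta_{t_1}$ and all other blocks zero. With $\zeta_t=\theta_t-\tilde\theta_t$ and $f_t=\Phi_t^\top w+\zeta_t$, we obtain
$$\theta_t=\Phi_t^\top w^\circ+f_t,\qquad\|w^\circ\|\le\sqrt2\beta,\qquad\|\zeta_t\|\le\Delta,\qquad\|w\|^2\le\frac{\Lambda m\Delta^2}{\nu}=\frac{8\kappa\Lambda^5m\Delta^2}{\epsilon^2}.\tag{16}$$

**Step 3: Bias.** Fix $j$. Put $N_t=q_tM_{t,j}\preceq q_t2^{-j}I$ and
$$L_t=\min_v\Big\{\|v\|^2+\sum_{s<t}\|f_s-\Phi_s^\top v\|^2_{N_s}\Big\}.$$
The minimizer is $\hat w_t=(G_t^j)^{-1}\sum_{s<t}\Phi_sN_sf_s$. Let $e_t^j=f_t-\Phi_t^\top\hat w_t$. Completing the square gives
$$L_{t+1}-L_t=\min_u\big\{\|u\|^2_{G_t^j}+\|e_t^j-\Phi_t^\top u\|^2_{N_t}\big\}\ge\tfrac12\|e_t^j\|^2_{N_t},$$
because $\|\Phi_t^\top u\|_{N_t}\le\|u\|\le\|u\|_{G_t^j}$. Evaluating the final objective at $v=w$ yields
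$$\sum_t\|e_t^j\|^2_{N_t}\le2\big(\|w\|^2+2^{-j}\Delta^2\bar q\big).$$
Now use $q_t\ge\Delta^2/\epsilon^2$, $2^j\le4k$, (16), Step 1 and (5):
$$\sum_t2^j\|e_t^j\|^2_{M_{t,j}}\le64\Lambda^5k\kappa m+2\epsilon^2\bar q\le100\Lambda^5h\Delta^2.$$
Define
$$b_t=10\sum_{j=1}^{\bar j}\sqrt{2^j\Lambda}\,\|e_t^j\|_{M_{t,j}}.$$
By Cauchy–Schwarz, $\sum_tb_t\le100\Lambda^4h\Delta$.

Fix a settled round $t$, an action $x\in A_t$ and an index $j\ge1$. Put $v=(G_t^j)^{-1}\Phi_tx^j$ and $\sigma=\|v\|_{G_t^j}$. Then $\|v\|\le\sigma$, and (8) gives $\beta\sigma\le7\epsilon$.

The expected update of $g^j$ in round $s$ is $\Phi_sN_s\theta_s$. Therefore
$$\mathbb E\hat\theta_t^j-\theta_t=-\Phi_t^\top(G_t^j)^{-1}w^\circ-e_t^j.$$
By (8) and (16),
$$|\langle x^j,\mathbb E\hat\theta_t^j-\theta_t\rangle|\le\sqrt2\beta\sigma+10\sqrt{2^j\Lambda}\,\|e_t^j\|_{M_{t,j}}.\tag{17}$$

**Step 4: Noise.** We may assume $\sigma>0$. Write $\langle x^j,\hat\theta_t^j\rangle=\sum_{s<t}\xi_s$, where
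$$\xi_s=Z_s\,a_s(X_s)\,Y_s,\qquad a_s(y)=v^\top\Phi_s(I+2^j\Sigma_s)^{-1}y.$$
On the unit ball, $|a_s(y)|\le\sigma/\beta$. Since $\Sigma_s(I+2^j\Sigma_s)^{-2}\preceq M_{s,j}$,
$$\sum_{s<t}q_s\mathbb E_{\pi_s}[a_s^2]\le v^\top(G_t^j-I)v\le\sigma^2.$$
For $|z|\le1$ and $|\mu|\le1$, sub-Gaussianity gives
$$\mathbb Ee^{z(\mu+\eta)}\le e^{z\mu+z^2/2}\le1+z\mu+3z^2,$$
where we used $e^y\le1+y+y^2$ for $y\le3/2$. Hence, for $\lambda=\pm\beta/\sigma$,
$$\mathbb Ee^{\lambda\xi_s}\le\exp\big(\lambda\mathbb E\xi_s+3\lambda^2q_s\mathbb E_{\pi_s}[a_s^2]\big).$$
By independence and Markov's inequality,
$$\Pr\big(|\langle x^j,\hat\theta_t^j-\mathbb E\hat\theta_t^j\rangle|>4\beta\sigma\big)\le2e^{-\beta^2}.$$
There are at most $h\Lambda e^{\kappa\Lambda}$ triples $(t,x,j)$, so the total failure probability is at most $2h\Lambda e^{-\Lambda}$. Outside that event, add (17) and sum over $j$. Since $7(4+\sqrt2)\le40$, the claim follows. ∎

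## D. Proof of Theorem 3

If $\Delta=\Delta_h=1$, the regret is at most $2h\le U_h$. Assume $\Delta<1$. By (5), there are at most $\Lambda$ levels and $h\Delta\ge1$.

**Independence.** Condition on the set of accepted rounds. The other rounds do not affect the state. Give each pair of a round and a level its own independent randomness for the coin, the action and the noise. The noises are i.i.d. and only one is used per round, so this does not change the law of the process.

The calling rounds and input sets of unit $\ell$ are functions of the randomness of levels below $\ell$. Conditional on that randomness, Theorem 2 applies to unit $\ell$. Denote its biases by $b_{t,\ell}$. By (9), with conditional probability at least $1-e^{-\Lambda}$ the unit supplies at most
$$n_\ell=20\Lambda^4h\Delta^2/\epsilon_\ell^2+\Lambda$$
accepted proposals. Assume that these conclusions hold at every level.

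**Accepted rounds.** Consider an elimination at level $\ell$. Write $\gamma=40\Lambda\epsilon_\ell$ and $b=b_{t,\ell}$. Each estimate has error at most $\gamma+b$, and the elimination threshold is $4\gamma$. So every survivor has mean within $6\gamma+2b$ of the best mean in $A_{t,\ell}$.

If $b\le\gamma$, the best action of $A_{t,\ell}$ survives. If $b>\gamma$, the maximizer of $\hat\mu_t$ survives and is within $2\gamma+2b\le4b$ of it. In both cases the best available mean falls by at most $4b$.

A proposal made at level $\ell$ therefore has regret at most
$$480\Lambda\epsilon_\ell+4\sum_{\ell'<\ell}b_{t,\ell'}.$$
This also holds for $\ell=0$, since $\epsilon_0\ge1$. The total regret of accepted proposals is at most
$$\sum_\ell480\Lambda\epsilon_\ell n_\ell+400\Lambda^5h\Delta\le C\Lambda^5h\Delta,$$
where we used $\sum_\ell\epsilon_\ell^{-1}\le2/\Delta$ and $\sum_\ell\epsilon_\ell\le4$.

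**All rounds.** Now remove the conditioning. Let $r_t\in[0,2]$ be the regret of the proposal, and let $O_t$ indicate acceptance. Given the past and the proposal,
$$\mathbb E\,e^{-r_tO_t/2}=1-\frac{1-e^{-r_t/2}}{\Lambda}\le e^{-r_t/(4\Lambda)}.$$
So $\exp\sum_{s\le t}\big(r_s/(4\Lambda)-r_sO_s/2\big)$ is a supermartingale. With probability at least $1-e^{-\Lambda}$,
$$\sum_tr_t\le2\Lambda\sum_tr_tO_t+4\Lambda^2.$$
This is at most $U_h$ for a large enough $c_1$. The total failure probability is at most $(2h\Lambda^2+\Lambda+1)e^{-\Lambda}\le4h\Lambda^2e^{-\Lambda}$. ∎

## E. Proof of Proposition 1

Consider a run on $\mathcal I$, of length $n$, and condition on the history before it starts. Sums over rounds omit the rounds played before the run. Put $a_h=U_h/U_n$, which is at most 1 by (5).

**A coupling.** Draw labels for all remaining rounds of $\mathcal I$. Give the incumbent and every potential challenger its own independent randomness and noise. Let each copy run to the end of its interval, accepting exactly the proposals in rounds with its label. This defines all proposals and scores regardless of selection, dismissal or abortion.

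The environment is oblivious, so the real run can be generated by following these trajectories for as long as it uses them. The trajectories are independent of the selection coins.

Let $r_t$ and $r_t^{\mathcal J}$ be the regrets of the proposals of the incumbent and of challenger $\mathcal J$. Both are nonnegative. Put $R(\mathcal J)=\sum_{t\in\mathcal J}r_t$. Call $\mathcal J$ *bad* if it is tame and $R(\mathcal J)\ge4U_{|\mathcal J|}$.

**Good events.** We use five events.

1. Every tame $\mathcal J$ has $\sum_{t\in\mathcal J}r_t^{\mathcal J}\le U_{|\mathcal J|}$. If $\mathcal I$ is tame, then $R(\mathcal I)\le U_n$.
2. For all $\mathcal J$ and $t\in\mathcal J$, the score after round $t$ satisfies
$$\Big|S_{\mathcal J}(t)-\sum_{s\in\mathcal J,\,s\le t}(r_s-r_s^{\mathcal J})\Big|\le U_{|\mathcal J|}.$$
3. For each length $h$, at most $2(n/h)a_h+\Lambda$ intervals are selected.
4. For each $h$, if at most $1/a_h$ intervals of length $h$ have $R(\mathcal J)\ge U_h$, then fewer than $2\Lambda$ of them are selected.
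5. For each $h$, if there are at least $N_h=\lceil8\Lambda/a_h\rceil$ bad intervals of length $h$, then at least $2\Lambda$ of the first $N_h$ are selected.

Event 1 is controlled by Theorem 3. In event 2, the expression inside the absolute value is a martingale. Each increment is a centered term bounded by $\Lambda+2$ plus conditionally $\Lambda$-sub-Gaussian noise, so it is $3\Lambda$-sub-Gaussian. For a given $(\mathcal J,t)$ with $|\mathcal J|=h$, the deviation exceeds $3\Lambda\sqrt{2h\Lambda}$ with probability at most $2e^{-\Lambda}$. By (5), this threshold is at most $U_h$. Events 3, 4 and 5 follow from (9), conditionally on the trajectories.

All five events hold except with probability at most $13T^2\Lambda^2e^{-\Lambda}$. There are at most $2T$ runs, so with probability at least $1-\delta$ they hold in every run. Assume this from now on.

**A run on a tame interval does not abort.** By event 2, a winner of length $h$ has $R(\mathcal J)\ge U_h$. If $\mathcal I$ is tame, event 1 allows at most $U_n/U_h=1/a_h$ such intervals. By event 4, fewer than $2\Lambda$ of them are selected.

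**The incumbent's regret.** Let $\tau$ be the last round of the run. By events 1 and 2, the score of a tame interval never falls below $-2U_h$, and the final score of a bad interval is at least $2U_h$. So every selected bad interval wins if the run reaches its end. By event 5, at most $N_h$ bad intervals of length $h$ begin by time $\tau$. Note that $N_hU_h\le9\Lambda U_n$.

Single rounds are tame and not bad. Cover the rounds up to $\tau$ by the maximal dyadic subintervals of $\mathcal I$ that are tame and not bad. Each covering interval has $R(\mathcal J)<4U_{|\mathcal J|}$. It is either $\mathcal I$, or half of a wild interval, or half of a bad interval that begins by time $\tau$. Hence
$$\sum_{t\le\tau}r_t\le4U_n+72\Lambda^2U_n+8\sum_{\mathcal J\subseteq\mathcal I\text{ wild}}U_{|\mathcal J|}.\tag{18}$$

**The challengers' regret.** Just before its last active round, a challenger of length $h$ has score at least $-2U_h$. Its last round has regret at most $2\le U_h$. By event 2, the total regret of its proposals while active is at most
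$$\sum_{t\in\mathcal J,\,t\le\tau}r_t+4U_h.$$
By (5), $U_h^2/h\le U_n^2/n$, so $(n/h)a_hU_h\le U_n$. Event 3 then gives
$$\sum_{\mathcal J\text{ selected}}U_{|\mathcal J|}\le2\Lambda^2U_n.$$
Each round lies in at most $\Lambda$ dyadic intervals, and each played action is proposed by the incumbent or by an active challenger. With (18), the regret of the run is therefore at most
$$(1+\Lambda)\sum_{t\le\tau}r_t+8\Lambda^2U_n\le C\Lambda^3U_n+C\Lambda\sum_{\mathcal J\subseteq\mathcal I\text{ wild}}U_{|\mathcal J|}.$$

**Summing over runs.** Each dyadic interval hosts at most one run. Every run other than the first is on half of a wild interval. Each wild interval lies in at most $\Lambda$ dyadic intervals. The total regret is thus at most
$$C\Lambda^3\Big(U_T+\sum_{\mathcal J\text{ wild}}U_{|\mathcal J|}\Big).$$
Substituting the definition of $U_h$ proves the proposition. The discretization cost of Section 5.1 is absorbed, since $T\Delta_T\ge1$. ∎

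## F. Proof of Theorem 4

Fix $p\ge1$ and a length $h$. Write $\Delta=\Delta_h$ and $m=m(\Delta)$.

**Wild intervals use variation.** We claim that a dyadic interval $\mathcal J$ of length $h$ is tame whenever
$$W_p(\theta;\mathcal J)\le m^{\min\{p/2,1\}}\Delta^p.\tag{19}$$

For $p\le2$, take $\tilde\theta=\theta$. Monotonicity of $\ell_p$ norms gives $W_2(\theta;\mathcal J)\le W_p(\theta;\mathcal J)^{2/p}\le m\Delta^2$.

For $p>2$, let $t_0=\min\mathcal J$. Let $t_{i+1}$ be the first later round of $\mathcal J$ with $\|\theta_t-\theta_{t_i}\|>\Delta$. Define $\tilde\theta_t=\theta_{t_i}$, where $t_i$ is the last of these times with $t_i\le t$. Then $\|\theta_t-\tilde\theta_t\|\le\Delta$.

By (19), $\tilde\theta$ has at most $m$ jumps, so any increasing sequence of times gives at most $m$ nonzero increments. Its $p$-variation is at most that of $\theta$. Hölder's inequality gives
$$W_2(\tilde\theta;\mathcal J)\le m^{1-2/p}(m\Delta^p)^{2/p}=m\Delta^2.$$
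This proves the claim.

**Counting.** Let $H_h$ be the sum of $h\Delta$ over the wild intervals of length $h$. Write $\Delta^\star=\Delta^\star(p,W_p)$. We show that $H_h\le T\Delta^\star$.

If $\Delta=1$, there are no wild intervals. If $\Delta\le\Delta^\star$, then $H_h\le T\Delta\le T\Delta^\star$.

Suppose that $\Delta^\star<\Delta<1$. The $p$-variations of disjoint intervals sum to at most $W_p$. By (19) and (5),
$$H_h\le\frac{W_p\,h\Delta}{m^{\min\{p/2,1\}}\Delta^p}=\psi(\Delta),\qquad\text{where }\ \psi(z)=k\kappa\,m(z)^{(1-p/2)_+}\,W_p\,z^{-p-1}.$$
The function $\psi$ is nonincreasing. Every $z\in(\Delta^\star,\Delta]$ violates (3), so $\psi(\Delta)\le\psi(z)<Tz$. Letting $z\downarrow\Delta^\star$ gives $H_h\le T\Delta^\star$.

There are at most $\Lambda$ lengths, and $\Delta_T\le\Delta^\star$. Proposition 1 now gives $\mathrm{Regret}_T\le C\Lambda^{10}T\Delta^\star$. The event in Proposition 1 does not depend on $p$, so the bound holds for all $p$ at once.

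Finally, padding the horizon leaves $W_p$ unchanged, at most doubles $T$, and does not increase $\Delta^\star$. The bound in expectation follows from (4), with $\delta=1/T$ and $\mathrm{Regret}_T\le2T$. ∎
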